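# A Short Proof of the Pruning Bound for Reliable Correlations in Categorical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** To find the most strongly correlated attribute sets in categorical data, a search algorithm has to discard most candidates without scoring them. Mandros, Boley, and Vreeken made this possible for a chance-corrected version of normalized total correlation, by proving that a certain bounding function is admissible when attributes are added in order of decreasing entropy.

We give a simpler proof of this result. The bound on the correction term follows from comparing two averages, and the bound on the uncorrected score from passing to its complement. The argument has no auxiliary lemma and no case distinction, and it does not need to know which variable order maximizes the correction. We recover all three theorems of the original paper at full strength, and obtain a tighter bounding function as a by-product.

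## I. Introduction

Dependencies in data often involve more than two attributes. **Total correlation** [2] measures such dependencies without a parametric model, and normalizing it puts sets of different sizes on one scale. On a finite sample, however, large sets look correlated by chance alone. Mandros, Boley, and Vreeken [1] therefore subtract a correction term, and maximize the resulting **reliable normalized total correlation** by branch-and-bound.

The correctness of their search rests on one main result: a quantity that is cheap to compute at a node bounds the score of every descendant. This is not immediate, since the score is a difference of two ratios whose numerators and denominators all grow with the set. Moreover, one numerator is a maximum over all orders of the variables. The proof in [1] identifies the maximizing order, distinguishes cases by where the new variables fall in it, and applies a lemma on fractions twice.

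These steps can be avoided. To bound a maximum from below any one order suffices, so we put the new variables last. And the complement of the uncorrected score is a ratio whose numerator and denominator can be bounded separately. Specifically, we

i) derive the properties of the correction term, [1, Thm. 1], from one chain of inequalities (Sec. III),

ii) prove admissibility, [1, Thms. 2 and 3], in a few lines that do not depend on i) (Sec. IV), and

iii) read off a tighter bound from the same proof (Sec. IV), and compare both proof and bound with the originals (Sec. V).

The closest earlier work is [1], to which the score, the search order, and the statements of Theorems 1 and 2 below are due. The observation that later variables bring larger penalties and smaller entropies is also taken from there. Our proof of i) only condenses theirs; the new argument is in ii). The correction goes back to Vinh et al. [3], and related pruning bounds for supervised scores appear in [4], [5]; see also the dissertation [6]. Comparing ratios of sums through their terms is a classical device, treated in general by Pinelis [7]. Our complement identity is a multivariate form of the familiar $1-I(X;Y)/H(Y)=H(Y\mid X)/H(Y)$. We compare against the proofs in the arXiv version of [1], which are the simplest known to us.

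Sec. II fixes notation, Secs. III and IV contain the proofs, Sec. V the comparison, and Sec. VI concludes.

## II. Problem Definition

Let $\mathcal I$ be a finite set of categorical variables, observed in $n\ge2$ i.i.d. samples. A variable $X$ has finite domain size $S_X\ge1$, and a set $\mathcal X\subseteq\mathcal I$ has joint domain size $1\le S_{\mathcal X}\le\prod_{X\in\mathcal X}S_X$. We write $\hat H$ for the Shannon entropy of the empirical distribution, with logarithms to base 2. It is nonnegative and **monotone**, that is, $\hat H(\mathcal X)\le\hat H(\mathcal X')$ whenever $\mathcal X\subseteq\mathcal X'$ [8, Ch. 2].

For a nonempty set $\mathcal X$, define the **total correlation** $\hat W$, the **normalizer** $D$ (written $\bar W$ in [1]), and the **residual entropy** $K$ by

$$
\begin{aligned}
\hat W(\mathcal X)&=\sum_{X\in\mathcal X}\hat H(X)-\hat H(\mathcal X),\\
D(\mathcal X)&=\sum_{X\in\mathcal X}\hat H(X)-\max_{X\in\mathcal X}\hat H(X),\\
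K(\mathcal X)&=D(\mathcal X)-\hat W(\mathcal X)=\hat H(\mathcal X)-\max_{X\in\mathcal X}\hat H(X).
\end{aligned}
$$

Monotonicity gives $K\ge0$. The plug-in **normalized total correlation** is

$$
\hat w(\mathcal X)=\frac{\hat W(\mathcal X)}{D(\mathcal X)}=1-\frac{K(\mathcal X)}{D(\mathcal X)}. \tag{1}
$$

Throughout, $\mathcal X$ is a set for which this ratio is defined. Thus $D(\mathcal X)>0$, and in particular $m=|\mathcal X|\ge2$. The task is to bound the corrected version of (1) over all extensions of $\mathcal X$ that the search can reach.

## III. Reliable Normalized Total Correlation

We first recall the correction. For an order $X_1,\dots,X_m$ of $\mathcal X$, let $\mathcal X_i=\{X_1,\dots,X_i\}$ and $P_i=S_{X_1}\cdots S_{X_i}$. The function

$$
g(u)=\log\frac{n+u}{n-1}\qquad(u\ge-1)
$$

is increasing, and positive for $u>-1$. We call $g(P_i)$ the $i$-th **penalty**. Since $P_i\le P_{i+1}$, *penalties never decrease along an order*. The **correction term** is

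$$
t(\mathcal X)=\frac{C(\mathcal X)}{D(\mathcal X)},\qquad\text{where}\quad C(\mathcal X)=\max_{\text{orders}}\ \sum_{i=2}^m g(P_i),
$$

and the **reliable normalized total correlation** is $f=\hat w-t$. In [1], $t$ and $f$ are written $t_{\bar{\bar0}}$ and $\hat w_{\bar{\bar0}}$.

The term $t$ relaxes a finer correction,

$$
t_{\bar0}(\mathcal X)=\frac1{D(\mathcal X)}\max_{\text{orders}}\ \sum_{i=2}^m\mu_i,\qquad
\mu_i=g\big(S_{\mathcal X_{i-1}}S_{X_i}-S_{\mathcal X_{i-1}}-S_{X_i}\big).
$$

Here $\mu_i$ is the upper bound of [3, Thm. 7] on the expected mutual information of $\mathcal X_{i-1}$ and $X_i$ when the samples of $X_i$ are permuted at random. That fact motivates the definition, and no proof below uses it.

**Theorem 1** ([1, Thm. 1]). *The correction term has the following properties.*

a) *$t(\mathcal X)\ge t_{\bar0}(\mathcal X)$.*

b) *If the population normalizer of $\mathcal X$ is positive, so that the population score is defined, then $t(\mathcal X)\to0$ almost surely as $n\to\infty$.*

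c) *The maximum in $C(\mathcal X)$ is attained by any order of non-increasing domain size.*

*Proof.* Let $P_i^*$ be the product of the $i$ largest domain sizes in $\mathcal X$. For every order and every $2\le i\le m$ we have $S_{\mathcal X_{i-1}}S_{X_i}\le P_i\le P_i^*\le P_m^*$, and hence

$$
\mu_i\le g(P_i)\le g(P_i^*)\le g(P_m^*).
$$

Sum over $i$ and maximize over orders. The first inequality gives a), and the second gives c). The third gives $0<C(\mathcal X)\le(m-1)g(P_m^*)\to0$. This proves b), because $D(\mathcal X)$ converges almost surely to its population value, by the law of large numbers and the continuity of entropy. ∎

If one divides by the population normalizer instead of $D$, the same proof gives b) as a deterministic limit.

## IV. Optimization

The search of [1] lists the variables by non-increasing entropy, and extends a set only by variables that come after all its members. Every descendant of a node is therefore an extension of the following kind.

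**Definition 1** ([1]). The **refinement elements** of $\mathcal X$ are

$$
R_{\mathcal X}=\Big\{Z\in\mathcal I\setminus\mathcal X:\ \hat H(Z)\le\min_{X\in\mathcal X}\hat H(X)\Big\}.
$$

A **low entropy extension** of $\mathcal X$ is a set $\mathcal X'=\mathcal X\cup\mathcal Z$ with $\mathcal Z\subseteq R_{\mathcal X}$.

From now on $C,D,K$ denote values at $\mathcal X$, and $C',D',K'$ values at $\mathcal X'$. With $E=\sum_{Z\in R_{\mathcal X}}\hat H(Z)$, the optimistic estimate of $\hat w$ in [1] is

$$
\bar w(\mathcal X)=\frac{\hat W(\mathcal X)+E}{D+E}=1-\frac{K}{D+E}. \tag{2}
$$

We can now state and prove the main result.

**Theorem 2** ([1, Thms. 2 and 3]). *Every low entropy extension $\mathcal X'$ of $\mathcal X$ satisfies*

a) *$t(\mathcal X')\ge t(\mathcal X)$, and*

b) *$\hat w(\mathcal X')\le\bar w(\mathcal X)$.*

*Consequently, $f(\mathcal X')\le\bar w(\mathcal X)-t(\mathcal X)\le1-t(\mathcal X)$.*

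*Proof.* Let $\mathcal Z=\mathcal X'\setminus\mathcal X$ and $m'=|\mathcal X'|$. The two sets have the same largest marginal entropy, and joint entropy is monotone, so

$$
D'=D+\sum_{Z\in\mathcal Z}\hat H(Z)\le D+E\qquad\text{and}\qquad K'\ge K\ge0. \tag{3}
$$

a) The numerator $C$ is a sum of $m-1$ penalties, and $D$ is a sum of $m-1$ entropies. Append $\mathcal Z$, in any order, to an order that attains $C$. Each new penalty is at least every old one, so the average penalty does not fall, and maximizing over orders cannot lower it. Each new entropy is at most every old one, so the average entropy does not rise. These two statements say that

$$
\frac{C'}{C}\ \ge\ \frac{m'-1}{m-1}\ \ge\ \frac{D'}{D}, \tag{4}
$$

and hence $C'/D'\ge C/D$.

b) By (1), (3), and (2),

$$
\hat w(\mathcal X')=1-\frac{K'}{D'}\le1-\frac{K}{D+E}=\bar w(\mathcal X)\le1.
$$

Subtracting a) from this gives the last claim. ∎

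The two upper bounds on $f(\mathcal X')$ are the two bounding functions of [1], so both are admissible. Ties in entropy, constant variables, and $\mathcal Z=\emptyset$ need no separate treatment. For sets with fewer than two elements, which [1] scores as 0, the bound 1 is admissible because no score exceeds 1.

The proof gives more than the theorem states. The bound $\bar w-t$ credits an extension with the entropy of all refinement elements, but charges it for none of their penalties. We can charge for them by keeping track of $q=|\mathcal Z|$. (The idea that an optimistic extension should pay its own correction appears, for a supervised score, in [5].)

Let $P=\prod_{X\in\mathcal X}S_X$. Let $E_q$ be the sum of the $q$ largest entropies in $R_{\mathcal X}$, and $Q_j$ the product of the $j$ smallest domain sizes in $R_{\mathcal X}$. Define

$$
C_q=C+\sum_{j=1}^q g(PQ_j),\qquad
b(\mathcal X)=\max_{0\le q\le|R_{\mathcal X}|}\left(1-\frac{K+C_q}{D+E_q}\right).
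$$

Once $\mathcal X$ has been scored and the two lists are sorted, evaluating $b$ takes $O(1+|R_{\mathcal X}|)$ arithmetic operations and logarithms, and no access to the data.

**Proposition 1.** *Every low entropy extension $\mathcal X'$ of $\mathcal X$ satisfies*

$$
f(\mathcal X')\le b(\mathcal X)\le\bar w(\mathcal X)-t(\mathcal X).
$$

*If all variables in $\mathcal X\cup R_{\mathcal X}$ have the same domain size, and each refinement element is a function of $\mathcal X$ on the sample, then some such extension attains $b(\mathcal X)$.*

*Proof.* We have $f(\mathcal X')=1-(K'+C')/D'$. For $q=|\mathcal X'\setminus\mathcal X|$, the appended order gives $C'\ge C_q$, and (3) gives $K'\ge K$ and $D'\le D+E_q$. This proves the first inequality.

For any $q$, the terms added in $C_q$ are at least those of $C$, and the terms of $E_q$ are at most those of $D$. Comparing averages as in (4) gives $C_q/(D+E_q)\ge C/D$. Adding $K/(D+E_q)\ge K/(D+E)$ proves the second inequality.

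Under the extra hypotheses, take a maximizing $q$ and add the $q$ refinement elements of largest entropy. Then $K'=K$ and $D'=D+E_q$. All orders have the same penalties, so $C'=C_q$. ∎

## V. Evaluation

We compare first the proofs and then the bounds.

### A. Proof comparison

For the correction term, [1] starts from Theorem 1c) and sorts the old and new variables by domain size. It treats the case in which no new domain is larger than an old one, using the lemma that $a/x\le b/y$ implies $a/x\le(a+b)/(x+y)$. A further comparison then handles interleaved domain sizes. Appending the new variables removes both the sorting and the second case. Placing $(m'-1)/(m-1)$ between the two growth factors in (4) removes the lemma. It also avoids dividing by the added entropy, which may be zero.

For the plug-in score, [1] expands total correlation into mutual information terms, bounds each new term by an entropy, applies the fraction lemma again, and regroups the refinement elements. The complement form (1) replaces these four steps by the two inequalities in (3).

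This also removes a small inaccuracy. The regrouping in [1] is written as an equality, which presumes $R_{\mathcal X}=\mathcal Z\cup R_{\mathcal X'}$. That identity fails when the extension skips a variable. With four variables of strictly decreasing entropy, $\mathcal X=\{X_1,X_2\}$, and $\mathcal Z=\{X_4\}$, the variable $X_3$ belongs only to the left side. The step remains valid as an inequality, so the original statement is unaffected.

### B. An example

Let $n=100$, let $X_1,X_2$ be binary with each of the four value pairs occurring 25 times, and let $X_3,\dots,X_{22}$ be copies of $X_1$. For $\mathcal X=\{X_1,X_2\}$ we have $K=D=1$, $E=20$, and $C=g(4)$. The two bounds of [1] are

$$
1-g(4)\approx0.929\qquad\text{and}\qquad \tfrac{20}{21}-g(4)\approx0.881.
$$

The maximum defining $b$ is attained at $q=3$, where

$$
b(\mathcal X)=1-\frac{1+g(4)+g(8)+g(16)+g(32)}{4}\approx0.540.
$$

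By Proposition 1, this is exactly the best score among the extensions of $\mathcal X$.

## VI. Conclusion

Pruning for reliable normalized total correlation is valid because, under a low entropy extension, the average penalty cannot fall, the average entropy in the normalizer cannot rise, and the residual entropy cannot fall. These facts give the admissibility theorem of [1] directly.

The proof of Theorem 2 uses only that $\hat H$ is a nonnegative monotone set function, and that penalties are positive, depend on the prefix alone, and do not decrease along an order. It therefore applies unchanged to other estimators with these properties. How much additional pruning the bound $b$ yields on real data remains to be measured.
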